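\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cay}{Cay}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\lVert#1\rVert_{\mathrm{av}}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Tensor network approximation of the Fermi-Dirac state]
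{Tensor network approximation of the many-electron Fermi-Dirac state}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We bound the bond dimension $D$ of a fermionic tensor network that
approximates, with global error $\eps$, the thermal or ground state of
noninteracting electrons with finite-range hopping on a torus of $N$
sites. For translation-invariant Hamiltonians in any fixed dimension, $D$
is polynomial in $N/\eps$, uniformly in the temperature and with no
condition on the Fermi surface. Without translation invariance, in two
dimensions, $D\le N^{\Or(\log\log N)}$ whenever $\eps$ and either the
temperature or the gap are at least inverse polynomial in $N$. A weaker
bound holds without translation invariance in every dimension. An example
shows that a power of $N$ can be necessary.
\end{abstract}

\maketitle

\section{Introduction}

Consider noninteracting electrons on the torus $\Lambda=(\ZZ/L\ZZ)^d$,
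which has $N=L^d$ sites with $m$ orbitals each. The one-particle
Hamiltonian $H$ is a Hermitian matrix on $\HH=\CC^\Lambda\otimes\CC^m$. We
absorb the chemical potential into $H$ and assume throughout that
\[
 \norm{H}\le1,\qquad H_{xy}=0\ \text{ for }\abs{x-y}>r,\qquad
 L\ge\max(4,2r+1),
\]
where $\abs{\cdot}$ is the $\ell^1$ distance on the torus. At inverse
temperature $\beta\in(0,\infty]$ the many-electron state is
\begin{equation}\label{eq:rho}
 \rho_\beta=Z^{-1}\exp\Bigl(-\beta\sum_{i,j}H_{ij}a_i^\dagger a_j\Bigr),
 \qquad \rho_\infty=\lim_{\beta\to\infty}\rho_\beta .
\end{equation}
Its one-particle density matrix is the Fermi operator
$(1+e^{\beta H})^{-1}$. The difficulty of representing either object is
measured by
\[
 \kappa=2+\min(\beta,1/E_g),\qquad E_g=\dist(0,\sigma(H)).
\]

For the Fermi operator, low temperature is known to be cheap. The
multipole representation of Lin, Lu, Car and E \cite{LLCE} and the pole
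expansion of Lin, Lu, Ying and E \cite{LLYE} have a cost proportional to
$\log\kappa$; see also \cite{Moussa}. It is natural to ask for the same
economy in a local representation of the state \eqref{eq:rho} itself. The
standard local format is a tensor network on the lattice, or fermionic
projected entangled pair state (PEPS) \cite{Kraus}. With bond dimension
$D$ it consists of $\Or(ND^{2d})$ numbers. The same format is used for
interacting electrons, so it matters whether it can at least accommodate a
noninteracting metal.

For $0<\eps\le1$, let $D_\eps$ be the least $D$ with the following two
properties.
\begin{itemize}
\item[(a)] Some normalized PEPS of bond dimension at most $D$, with $m$
physical and $m$ auxiliary orbitals per site, has a reduced state on the
physical orbitals within $\eps$ of $\rho_\beta$ in trace norm.
\item[(b)] If $\beta=\infty$ and $E_g>0$, some PEPS of bond dimension at
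most $D$, with physical orbitals only, is within $\eps$ in norm of the
ground state vector.
\end{itemize}
Both errors refer to the whole system and are not taken per site.

For thermal states of general local spin Hamiltonians, the bond dimension
obtained by Hastings \cite{Hastings} was reduced to $(N/\eps)^{\Or(\beta)}$
by Molnar \textit{et al} \cite{Molnar}. Polynomial bounds for ground states
are known on chains with logarithmic R\'enyi entropy \cite{VC} and, in a
recent preprint, on the square lattice with a uniform gap \cite{OpenAI}.
For Fermi surfaces in the plane there is numerical evidence \cite{Mortier}
and a rigorous wavelet construction for a square Fermi surface
\cite{Haegeman}. Very recently, Cirac and Trivedi \cite{CT} gave efficient
PEPS for critical free-fermion and chiral states, and Tam, Musk and Dai
\cite{TMD} studied Gaussian networks in two dimensions. We have consulted
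these last two preprints only in part, and we claim no priority for
Gaussian networks or for translation-invariant ground states in the plane.

Our aim is to treat crystals in every dimension and at every temperature,
and to treat gapless systems with no periodicity at all.

\begin{theorem}\label{thm:main}
Let $0<\eta\le1$. There is a constant $C$, depending only on $d,m,r,\eta$,
such that the following bounds hold for all $\beta\in(0,\infty]$ and
$0<\eps\le1$.
\begin{itemize}
\item[(i)] If $H$ is translation invariant, then
\[
 D_\eps\le\bigl(2+\min(\beta,L)\bigr)^{C}\,(N/\eps)^{\eta}.
\]
\item[(ii)] If $d=2$ and $\kappa<\infty$, then
\[
 \log D_\eps\le C\Bigl(\lambda+\sqrt{\lambda\log(N/\eps)}\Bigr),
 \qquad \lambda=\log\kappa\cdot\log\log(\kappa N/\eps).
\]
\item[(iii)] If $\kappa<\infty$, then in any dimension
\[
 D_\eps\le\kappa^{C\log\kappa}\,(N/\eps)^{\eta}.
\]
\end{itemize}
\end{theorem}

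Part (i) gives polynomial bond dimension for every finite-range band
structure, including three-dimensional metals. Van Hove singularities, band
crossings and flat bands are allowed, and they do not affect the constant.
Part (ii) allows arbitrary disorder, defects and boundaries. When $\kappa$
and $1/\eps$ are polynomial in $N$, it gives
$\log D_\eps=\Or(\log N\log\log N)$, while $c\log N$ can be necessary
(Proposition~\ref{prop:lower}). We do not obtain a polynomial bound in this
regime without translation invariance. All three parts concern the size of
the network and say nothing about the cost of contracting it.

The next section shows that each pole in an expansion of the Fermi-Dirac
function costs a bounded number of fermionic modes per bond. This gives a
Gaussian network with $\log D=\Or(\log\kappa\log(N/\eps))$. Gaussian
networks cannot reach polynomial size even for the half-filled chain
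\cite{FRC}, so one must discard unlikely occupations of the bonds. The
difficulty is that, in a network with loops, truncating one bond may
amplify the errors made at the others. We give two ways of controlling
this. The first, in Section~\ref{sec:dyadic}, proves (i) and (iii). The
second, in Section~\ref{sec:nested}, proves (ii). Examples are given in
Section~\ref{sec:examples}.

Below, $C$ and $c$ denote positive constants depending only on
$d,m,r,\eta$, and $n=mN$.

\section{Tensor networks based on the pole expansion}

We first recall the formalism \cite{Bultinck,Kraus}. Each edge of the
lattice carries a $\ZZ_2$-graded vector space of dimension at most $D$.
Each site carries a tensor of definite parity, with one index in the Fock
space of the site and one index for each incident edge. Contracting the
edges with the usual fermionic signs gives a PEPS. If the sites have both
an input and an output Fock space, we call the result a \emph{network
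operator}. Bond dimensions multiply under composition, and on-site
operations cost nothing. An index that joins two distant sites may be
passed along a lattice path, where it multiplies the dimension of each edge
of the path by its own.

For a linear map $A$ between one-particle spaces, $\Gamma(A)$ denotes the
map $\psi_1\wedge\dots\wedge\psi_k\mapsto A\psi_1\wedge\dots\wedge A\psi_k$
between their Fock spaces. We have $\Gamma(AB)=\Gamma(A)\Gamma(B)$. If $A$
is a contraction, so is $\Gamma(A)$. For contractions on $\HH$, telescoping
the tensor powers gives
\begin{equation}\label{eq:lip}
 \norm{\Gamma(A)-\Gamma(B)}\le n\norm{A-B}.
\end{equation}
For an operator defined on the Fock space $\FF(\HH)$, we write
$\av{X}=(2^{-n}\Tr X^*X)^{1/2}$. This is at most $\norm X$.

\subsection{Reduction to a unitary operator}

Put $\Cay(y)=(1+iy)/(1-iy)$, which is unimodular and $2$-Lipschitz on
$\RR$. Define
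\[
 t(x)=\tanh(\beta x/4),\qquad u=\Cay\circ\, t,\qquad U=u(H).
\]
For $\beta=\infty$, $t$ is the sign function with $t(0)=0$. In all cases
$U$ is unitary.

\begin{lemma}\label{lem:reduce}
If an even network operator $X$ of bond dimension $D$ satisfies
$\av{X-\Gamma(U)}\le\eps/4$, then $D_\eps\le D$.
\end{lemma}

\begin{proof}
Let $\Phi_0$ be the Slater determinant of the subspace
$\{(\psi,\psi)\}\subset\HH\oplus\HH$. It is a product over the sites, and
its reduced state on the first copy is maximally mixed. Hence
$\norm{(Y\otimes1)\Phi_0}=\av{Y}$ for every even $Y$. Let $W$ be an on-site
unitary on $\HH\oplus\HH$ whose first component is
$(\psi_1,\psi_2)\mapsto(i\psi_1+\psi_2)/\sqrt2$, and set
\[
 \Phi=\Gamma(W)(\Gamma(U)\otimes1)\Phi_0,\qquad
 \Phi'=\Gamma(W)(X\otimes1)\Phi_0 .
\]
Then $\Phi'$ is a PEPS of bond dimension $D$ and
$\norm{\Phi'-\Phi}\le\eps/4$.

The vector $\Phi$ is a Slater determinant. Its reduced state on the first
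copy is therefore quasi-free, with one-particle density matrix
$\frac14\abs{1+iu}^2(H)$. Since
\[
 \frac{\abs{1+iu}^2}{4}=\frac12\Bigl(1-\frac{2t}{1+t^2}\Bigr)
 =\frac{1}{1+e^{\beta x}},
\]
this state is $\rho_\beta$. Normalizing $\Phi'$ at most doubles the error,
and passing to the trace norm at most doubles it again. This proves (a).

If $\rho_\beta$ is the pure state $\Psi$, then $\Phi=\Psi\otimes\Xi$ for
some $\Xi$. Let $\Phi_s$ and $\Phi'_s$ be the components along the
occupation basis vectors $s$ of the second copy. We have
$\sum_s\norm{\Phi'_s-\Phi_s}^2\le\eps^2\sum_s\norm{\Phi_s}^2$, so
$\norm{\Phi'_s-\Phi_s}\le\eps\norm{\Phi_s}$ for some $s$ with
$\Phi_s\ne0$. Now $\Phi_s$ is a multiple of $\Psi$, and $\Phi'_s$ is
obtained from $\Phi'$ by on-site operations. Rescaling proves (b).
\end{proof}

\subsection{Poles and bonds}

We need the pole expansion with uniform constants and in a complex
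neighborhood of the spectrum, so we include a proof. The substitution
$y=x^2+a$ is that of \cite{LLYE}. In place of their quadrature we use a
product in the manner of Newman \cite{Newman}.

\begin{lemma}\label{lem:pole}
Let $\kappa<\infty$. There is an absolute constant $c_0>0$ such that $t$ is
analytic, with $\abs{\Im t}\le1/4$, in
$\Omega=\{z:\dist(z,\sigma(H))<c_0/\kappa\}$. For $0<\delta\le1/4$ there is
a real rational function $t_\delta$ of degree at most
$C\log\kappa\log(1/\delta)$ with $\abs{t-t_\delta}\le\delta$ in $\Omega$.
\end{lemma}

\begin{proof}
With $\omega_l=2\pi(2l-1)/\beta$ we have, for finite and infinite $\beta$
respectively,
\[
 t(x)=\frac8\beta\sum_{l\ge1}\frac{x}{x^2+\omega_l^2},\qquad
 t(x)=\frac2\pi\int_0^\infty\frac{x\ud\omega}{x^2+\omega^2}.
\]
Let $a=\min(\omega_1^2,1)$, with $a=0$ for $\beta=\infty$, and let
$y(z)=z^2+a$. In both cases $t(z)=\int z\,(y(z)+s)^{-1}\ud\nu(s)$ for a
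positive measure $\nu$ on $[0,\infty)$. For $x\in\sigma(H)$,
\[
 \kappa^{-2}\le y(x)\le2,\qquad
 \int\frac{\ud\nu(s)}{y(x)+s}
 \le\min\Bigl(\frac\beta4,\frac1{\abs x}\Bigr)\le\kappa .
\]
If $\abs{z-x}\le1/(30\kappa)$, it follows that
\begin{equation}\label{eq:near}
 \abs{y(z)-y(x)}\le\frac{y(x)}{10},\qquad
 \int\frac{\abs z\ud\nu(s)}{\abs{y(z)+s}}\le2 .
\end{equation}
So $t$ is analytic and bounded by $2$ on these discs. As $t(x)$ is real,
Cauchy's estimate gives $\abs{\Im t}\le1/4$ in $\Omega$ for a small
$c_0\le1/30$.

Let $J=\lceil2\log_2\kappa\rceil$ and $p=\lceil\log_2(2/\delta)\rceil$, and
define
\[
 \zeta(y)=\prod_{j=0}^J\Bigl(\frac{y-2^{-j}}{y+2^{-j}}\Bigr)^p,\qquad
 t_\delta(z)=\int z\,\frac{1-\zeta(y(z))\zeta(s)}{y(z)+s}\ud\nu(s).
\]
The polynomial $(1-\zeta(y)\zeta(s))\prod_j(y+2^{-j})^p$ vanishes at
$y=-s$. Hence the integrands have a common denominator, and $t_\delta$ is
rational of degree at most $2p(J+1)$. In $\Omega$ we have $\Re y(z)>0$, so
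each quotient in $\zeta(y(z))$ has modulus at most $1$. By
\eqref{eq:near}, a quotient with $2^jy(x)\in[1,2]$ has modulus at most
$1/2$. Since $\abs{\zeta(s)}\le1$, we get
$\abs{t-t_\delta}\le2^{1-p}\le\delta$.
\end{proof}

The next lemma is a form of the known relation between rational functions
and Gaussian networks \cite{DubailRead,Kraus}.

\begin{lemma}\label{lem:gauss}
If $f$ is rational of degree $Q$ and has no pole on $\sigma(H)$, then
$\Gamma(f(H))$ is a network operator of bond dimension at most $2^{CQ}$.
\end{lemma}

\begin{proof}
By multiplicativity it suffices to treat $A=H-z$ and, when it exists,
$A^{-1}$. The Grassmann kernel of $\Gamma(A)$ is
\begin{equation}\label{eq:kernel}
 \exp(\bar\theta A\theta)=\prod_{i,j}(1+A_{ij}\bar\theta_i\theta_j).
\end{equation}
Each nonzero entry thus requires one two-valued index joining the sites of
$i$ and $j$. Pass these indices along shortest paths. At most $C$ of them
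use any edge. For the inverse we use
\[
 \exp(\bar\theta A^{-1}\theta)=\frac1{\det A}\int
 \exp(-\bar\vartheta A\vartheta+\bar\theta\vartheta+\bar\vartheta\theta)
 \ud\bar\vartheta\ud\vartheta .
\]
The first term in the exponent is treated as in \eqref{eq:kernel}. The
other two terms and the Berezin integration are on-site.
\end{proof}

We write $U_\delta=\Cay(t_\delta(H))$. Taking $\delta=\eps/(8n)$ and using
\eqref{eq:lip}, we obtain $\log D_\eps\le C\log\kappa\log(N/\eps)$. For
parts (ii) and (iii) we shall use far fewer poles, and represent the
remaining factor $UU_\delta^{-1}$ in a different way.

\section{Compression based on dyadic grouping}\label{sec:dyadic}

Our first method starts from an idea of \cite{Molnar}, which is to expand
in the occupations of the bonds and to control all truncations at once by
inclusion and exclusion. There, each overloaded bond brings its own small
factor. In our networks a single small matrix entry may occupy a long path
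and overload many bonds together. We deal with this by grouping the edges
dyadically and reserving part of the budget for the shorter scales.

\subsection{Truncation of weak wires}

Let $A_1,\dots,A_q$ be contractions such that $A=A_q\cdots A_1$ is an
operator on $\HH$. Each intermediate space is given an orthonormal basis of
\emph{modes}, and each mode is placed at some site. A \emph{wire} $w$ is a
nonzero entry $A_w$ of one of the factors, so that $\abs{A_w}\le1$. We
route it from the site of its column to the site of its row, changing the
coordinates in the order $1,\dots,d$, each the shorter way around.

On each of the $dL^{d-1}$ coordinate lines, number the edges $0,\dots,L-1$.
The dyadic intervals of edges form a tree of height
$\lceil\log_2L\rceil$, in which each node has at most two children. A
straight leg of length $s$ is covered by at most four dyadic intervals,
each meeting the leg and of length at most $2s$. We call the resulting set
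of at most $4d$ intervals the \emph{shadow} of the wire. A wire with both
ends at one site has an empty shadow. Fix $\alpha=\eta/(16d)$, and define
the \emph{load} by
\[
 \Theta(e)=\sum_w\ \sum_{J\in\mathrm{shadow}(w),\ J\ni e}\abs{A_w}^\alpha,
 \qquad \Theta=\max_e\Theta(e).
\]

\begin{lemma}\label{lem:wire}
There is an even network operator $X$ with $\norm{X-\Gamma(A)}\le\eps$ and
bond dimension at most $6d\,e^{2\Theta}(N/\eps)^\eta$.
\end{lemma}

\begin{proof}
Multiply each $A_w$ by a variable $z_w$. By \eqref{eq:kernel}, the product
$\Gamma(A_q)\cdots\Gamma(A_1)$ becomes
$F(z)=\sum_SF_S\prod_{w\in S}z_w$, where $F_S$ is the term of the network
in which exactly the wires in $S$ are occupied. For a function $\chi$ of
$S$, put $F[\chi]=\sum_S\chi(S)F_S$. For any matrix $B$ we have
$\partial\Gamma(B)/\partial B_{ij}=a_i^\dagger\Gamma(B)a_j$, and creation
and annihilation operators have norm one. So for every set $R$ of wires,
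\begin{equation}\label{eq:moment}
 \bigl\lVert F[1_{R\subset S}]\bigr\rVert
 =\Bigl\lVert\prod_{w\in R}\partial_{z_w}F\big|_{z=1}\Bigr\rVert
 \le\prod_{w\in R}\abs{A_w}.
\end{equation}

For each pair $p=(w,J)$ with $J$ in the shadow of $w$, introduce a separate
variable $x_p\in\{0,1\}$, a weight $\gamma_p=\abs{A_w}^{1/(4d)}$ and a cost
$c_p=-\frac12\log\gamma_p\ge0$. Every function of these variables is a
multi-affine polynomial $P=\sum_RP_R\prod_{p\in R}x_p$. Set
\[
 \norm P_\gamma=\sum_R\abs{P_R}\prod_{p\in R}\gamma_p .
\]
This norm is multiplicative on polynomials in disjoint sets of variables.
Substituting $x_{(w,J)}=1_{w\in S}$ makes $P$ a function of $S$. Each wire
belongs to at most $4d$ pairs, so \eqref{eq:moment} gives
$\norm{F[P]}\le\norm P_\gamma$.

For an interval $J$, let $c_J=\sum c_px_p$ and $\mu_J=\sum\gamma_p^{1/2}$,
both sums running over the pairs whose interval is $J$. With $J'$ ranging
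over the children of $J$, define recursively
\[
 M'_J=\log3+\max_{J'}M_{J'},\qquad M_J=M'_J+2\mu_J,
\]
\[
 \chi_J(T)=1_{\{c_J\le T-M'_J\}}\prod_{J'}\chi_{J'}(T-c_J).
\]
At a leaf, $M'_J=0$ and the product is empty. We claim that
\begin{equation}\label{eq:tree}
 \norm{1-\chi_J(T)}_\gamma\le e^{M_J-T}\qquad\text{for all }T\in\RR.
\end{equation}

To see this, fix the variables belonging to $J$ and put
$s=e^{M'_J-T+c_J}$. If $s>1$, then $1-\chi_J(T)=1$, which has norm at most
$s$. If $s\le1$, induction gives $\norm{1-\chi_{J'}(T-c_J)}_\gamma\le s/3$
for each child. Then $1-\chi_J(T)$ has norm at most $2s/3+s^2/9\le s$ in
the remaining variables. The indicators of $x_p=1$ and $x_p=0$ have norms
$\gamma_p$ and $1+\gamma_p$. Summing over the fixed values gives
\[
 \norm{1-\chi_J(T)}_\gamma\le
 e^{M'_J-T}\prod_p\bigl(1+\gamma_p+\gamma_p^{1/2}\bigr)\le e^{M_J-T},
\]
which is \eqref{eq:tree}.

At the root of each line, $M_J\le2\Theta+\lceil\log_2L\rceil\log3$. Take
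$T=2\Theta+\log(6dN^2/\eps)$, so that the right side of \eqref{eq:tree} is
at most $\eps/(2dL^{d-1})$. Let $\chi$ be the product of $\chi_J(T)$ over
all roots. Different lines have disjoint variables, so
$\norm{1-\chi}_\gamma\le e^{\eps/2}-1\le\eps$. Thus $X=F[\chi]$ has the
required accuracy.

It remains to write $X$ as a network. The index on an edge $e$ is the set
of occupied wires whose shadows contain $e$. Along its route a wire is a
fermionic index. On the rest of its shadow, which is connected to the
route, its occupation is copied as an ordinary bit. The function $\chi$
imposes the conditions $\sum_{J''}c_{J''}\le T-M'_J$, where $J''$ runs over
$J$ and its ancestors. Each of them can be checked on any edge of $J$. So
$\chi$ just deletes values of the edge indices, and every value that
remains has total cost at most $T$. The number of such values on $e$ is at
most
\[
 e^{\eta T/2}\prod_{p=(w,J),\ J\ni e}\bigl(1+e^{-\eta c_p/2}\bigr)
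 \le e^{\eta T/2+\Theta}\le6d\,e^{2\Theta}(N/\eps)^\eta,
\]
because $e^{-\eta c_p/2}=\abs{A_w}^\alpha$.
\end{proof}

\subsection{General case}

We now prove Theorem~\ref{thm:main}(iii). Take
$\delta=\kappa^{-2-(2d+1)/\alpha}$ and write $U=VU_\delta$. Then $V=v(H)$
is unitary, and by Lemma~\ref{lem:pole}
\[
 \abs{v-1}=\frac{2\abs{t-t_\delta}}{\abs{1-it}\,\abs{1+it_\delta}}
 \le6\delta\qquad\text{in }\Omega .
\]
The decay of $V$ follows by the Combes-Thomas argument. Fix a site $y$, and
let $H_\theta$ be the conjugate of $H$ by the multiplication operator
$e^{\theta\abs{x-y}}$. Since $H$ has finite range,
$\norm{H_\theta-H}\le C\theta$ for $0\le\theta\le1$.

Let $s=c_0/(2\kappa)$. The boundary of $\sigma(H)+[-s,s]+i[-s,s]$ lies in
$\Omega$, has bounded length, and stays at distance at least $s$ from
$\sigma(H)$. For $\theta=c/\kappa$ the resolvent of $H_\theta$ has norm at
most $2/s$ there. Cauchy's formula gives
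$\norm{v(H_\theta)-1}\le C\kappa\delta$, and hence
\[
 \norm{V_{xy}}\le C\kappa\delta\,e^{-c\abs{x-y}/\kappa}\qquad(x\ne y).
\]
Apply Lemma~\ref{lem:wire} to the single factor $V$, with accuracy
$\eps/4$. At most $Ck^{2d}$ wires of length $k$ have a given edge in their
shadow, so
\[
 \Theta\le C(\kappa\delta)^\alpha\sum_{k\ge1}k^{2d}e^{-c\alpha k/\kappa}
 \le C(\kappa\delta)^\alpha\kappa^{2d+1}\le C .
\]
By Lemmas~\ref{lem:pole} and~\ref{lem:gauss}, the unitary
$\Gamma(U_\delta)$ has bond dimension at most $\kappa^{C\log\kappa}$.
Composing the two networks and using Lemma~\ref{lem:reduce} proves (iii).

\subsection{Periodic case}

Suppose now that $H$ is translation invariant. Then $U$ is the Fourier
multiplier with symbol
\[
 \widehat U(\xi)=u(\widehat H(\xi)),\qquad
 \widehat H(\xi)=\sum_{\abs x\le r}H_{x0}\,e^{-2\pi i\xi\cdot x}.
\]
The symbol is defined for all $\xi\in\RR^d/\ZZ^d$, although only the
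frequencies $\xi\in L^{-1}\ZZ^d$ occur on the torus.

The multipole representation \cite{LLCE,LLYE} spends a fixed amount of work
on each dyadic scale of energy. We do the same for each dyadic scale $\ell$
of length. Only $\Or(\ell^{d-1})$ cubes of side $1/\ell$ in the Brillouin
zone will be needed at that scale, and each of them can be sampled on a
sublattice of spacing about $\ell$. The resulting circuit resembles the
branching renormalization of \cite{EV}. The idea of shifting sublattices to
spread the load comes from \cite{BKE}.

Fix an integer $K$ with $K\alpha>2d$. For $\ell\ge1$, call $\xi$
\emph{regular at scale $\ell$} if $\widehat U$ is $C^K$ near $\xi$ and
\[
 \abs{\partial_j^kf(\xi)}\le(2K\ell)^k,\qquad 1\le j\le d,\quad 1\le k\le K,
\]
whenever $f$ is the real or imaginary part of an entry of $\widehat U$. Let
$X_\ell\subset\RR^d/\ZZ^d$ be the set of all other points.

\begin{lemma}\label{lem:cover}
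The set $X_\ell$ is covered by $C\ell^{d-1}$ cubes of side $1/\ell$. It is
empty if $\ell\ge C(1+\beta)$.
\end{lemma}

\begin{proof}
We use the o-minimality of $\RR_{\mathrm{an},\exp}$, the real field with
the exponential and the restricted analytic functions \cite{DM}. We need
three of its consequences \cite[Chapters 3, 4 and 7]{Dries}. A definable
function is $C^K$ outside a closed null set. The boundary of a definable
set is a null set. The members of a definable family of sets have a
uniformly bounded number of connected components.

On the box $(-2,3)^d$, the function $\widehat U$ is definable jointly in
$\xi$, $\beta$ and the matrices $H_{x0}$. Indeed, its value is
$W\diag(u(\lambda_i))W^*$ for any unitary diagonalization
$\widehat H(\xi)=W\diag(\lambda_i)W^*$. The case $\beta=\infty$ forms a
second definable family.

For each $f,j,k$, let $O$ be the open set of points of the box near which
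$\widehat U$ is $C^K$ and at which $\abs{\partial_j^kf}>(2K\ell)^k$. This
set contains no closed cube of side $1/\ell$. Otherwise, by the mean value
theorem, a $k$-th difference of $f$ with step $1/(K\ell)$ would exceed
$2^k$ in modulus, although $\abs f\le1$. Let $Y\subset[-1,2]^d$ consist of
the boundary points of the sets $O$ and the points near which $\widehat U$
is not $C^K$. Then $Y$ is a null set, and it belongs to a definable family
with $\ell$ as a further parameter. A closed cube of side $1/\ell$ in
$[-1,2]^d$ that meets $X_\ell$ must meet $Y$.

We count these cubes by Vitushkin's argument (see \cite{YC}). Take a grid
of mesh $1/\ell$ with no vertex in $Y$. For each grid cube that meets $Y$,
choose a face of least dimension $j\ge1$ that meets $Y$. The boundary of
this face misses $Y$. So the relative interior of the face contains a whole
component of $Y\cap\Pi$, where $\Pi$ is the $j$-plane of the face. There
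are $\Or(\ell^{d-j})$ such planes, each has at most $C$ components, and
each face lies in at most $2^d$ cubes. This proves the first statement.

For finite $\beta$, the function $u$ is analytic and bounded by an absolute
constant in $\abs{\Im z}\le1/\beta$. Fix a real $\xi_0$, and apply Cauchy's
formula on the boundary of the union of the $m$ discs of radius
$1/(1+\beta)$ around the eigenvalues of $\widehat H(\xi_0)$. This shows
that $\widehat U$ is analytic and bounded by $C$ for complex $\xi$ with
$\abs{\xi-\xi_0}\le c/(1+\beta)$. Cauchy's estimate gives the second
statement.
\end{proof}

We next factor $U$ into contractions. Let $\ell$ run over
$4,8,\dots,\ell_*$, where $\ell_*$ is the first of these powers of two with
$\ell_*>L/2$ or $X_{\ell_*}=\emptyset$. Then $\ell_*\le L$, and the number
of scales is at most $C\log(2+\min(\beta,L))$.

For $\ell<\ell_*$, choose a smooth $b_\ell$ on $\RR^d/\ZZ^d$, with values
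in $[0,1]$, that equals $1$ within distance $1/\ell$ of $X_\ell$ and $0$
beyond distance $3/\ell$. By mollification we can make its derivatives of
order $k\le K$ at most $C\ell^k$. Put $b_{\ell_*}=0$ and
\[
 p_\ell=\cos(\pi b_\ell/2),\qquad q_\ell=\sin(\pi b_\ell/2),\qquad
 \theta_\ell=\prod_{\ell'<\ell}q_{\ell'} .
\]
We use the same letters for the corresponding Fourier multipliers.
Telescoping gives $\sum_\ell p_\ell^2\theta_\ell^2=1$. Since $p_\ell$
vanishes near $X_\ell$, each of the symbols
$G=p_\ell,\ q_\ell,\ p_\ell\widehat U$ satisfies
\begin{equation}\label{eq:symbol}
 \norm{\partial_j^kG}\le C\ell^k\qquad(0\le k\le K),
\end{equation}
with a possible exception when $\ell=\ell_*>L/2$.

Fix a smooth real $\phi$, supported in $(-1,1)^d$, with
$\sum_{\nu\in\ZZ^d}\phi(\xi-\nu)^2=1$. A \emph{channel} at scale $\ell$ is
an index $\nu\in\{0,\dots,\ell-1\}^d$, and its window is
$\phi_{\ell,\nu}(\xi)=\phi(\ell\xi-\nu)$. Let $\mathcal C_4$ contain all
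channels at scale $4$. For $\ell>4$, let $\mathcal C_\ell$ contain those
whose windows meet $\supp q_{\ell/2}$ modulo $\ZZ^d$. By
Lemma~\ref{lem:cover}, $\abs{\mathcal C_\ell}\le C\ell^{d-1}$.

Put $n_\ell=\lceil2L/\ell\rceil$ and
$Y_\ell=(L/n_\ell)\{0,\dots,n_\ell-1\}^d$. This grid has spacing between
$\ell/3$ and $\ell/2$. Let
$\HH_\ell=\CC^{\mathcal C_\ell\times Y_\ell}\otimes\CC^m$, and define
$B_\ell:\HH\to\HH_\ell$ by
\[
 (B_\ell\psi)(\nu,y)=n_\ell^{-d/2}\sum_{\xi\in L^{-1}\ZZ^d}
 \phi_{\ell,\nu}(\xi)\,e^{2\pi i\xi\cdot y}\,\widehat\psi(\xi),
\]
where $\widehat\psi$ is the unitary discrete Fourier transform, extended
periodically. Within one window the integer vectors $L\xi$ are distinct
modulo $n_\ell$. By Parseval's identity, $B_\ell^*B_\ell$ is therefore the
multiplier given by the periodization of
$\sum_{\nu\in\mathcal C_\ell}\phi_{\ell,\nu}^2$. Hence
\begin{equation}\label{eq:frame}
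 \norm{B_\ell}\le1,\qquad B_\ell^*B_\ell\,\theta_\ell=\theta_\ell .
\end{equation}

For $V\in\{U,I\}$, define $W_V$ as follows. First apply $B_4$. Then, for
$\ell=4,\dots,\ell_*$ in turn, apply
\begin{equation}\label{eq:layer}
 \HH_\ell\ni v\longmapsto
 \bigl(B_\ell\,p_\ell V B_\ell^*v,\ B_{2\ell}\,q_\ell B_\ell^*v\bigr).
\end{equation}
The first component is stored, and later steps act on it as the identity.
The second component is the input of the next step, and it is absent for
$\ell=\ell_*$. Each step is a contraction, because $V$ is unitary and
$p_\ell^2+q_\ell^2=1$. By \eqref{eq:frame} we have
$W_V\psi=(B_\ell p_\ell\theta_\ell V\psi)_\ell$, and we arrive at the exact
factorization
\begin{equation}\label{eq:factor}
 W_I^*W_U=\sum_\ell p_\ell^2\theta_\ell^2\,U=U .
\end{equation}

We now estimate the wires. For $\ell'\in\{\ell,2\ell\}$, the block of
$B_{\ell'}GB_\ell^*$ from $(\nu,y)$ to $(\nu',y')$ is
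\[
 (n_\ell n_{\ell'})^{-d/2}\sum_{k\in\ZZ^d}e^{2\pi ik\cdot y'}
 \sum_{\xi\in L^{-1}\ZZ^d}\phi_{\ell',\nu'}(\xi+k)\,G(\xi)\,
 \phi_{\ell,\nu}(\xi)\,e^{2\pi i\xi\cdot(y'-y)} .
\]
It vanishes unless the two windows meet modulo $\ZZ^d$, in which case we
call the channels \emph{adjacent}. Each channel is adjacent to at most $C$
channels. Boundedly many $k$ contribute, and the inner sum has
$\Or((L/\ell)^d)$ terms. Sum by parts $K$ times in the coordinate in which
$y'-y$ is largest modulo $L$. By \eqref{eq:symbol} the $K$-th differences
are $\Or((\ell/L)^K)$, so the block has norm at most
\begin{equation}\label{eq:decay}
 C\bigl(1+\abs{y-y'}/\ell\bigr)^{-K}.
\end{equation}
If $\ell>L/2$, then $\abs{y-y'}\le C\ell$, and \eqref{eq:decay} needs only
the boundedness of $G$. In the same way, the entries of $B_4$ from the site
$x$ to $(\nu,y)$ are at most $C(1+\abs{x-y})^{-K}$.

Finally we place the modes. For each channel choose an independent uniform
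offset $o_{\ell,\nu}\in\{0,\dots,\ell-1\}^d$. Put the modes with label
$(\ell,\nu,y)$ at the site $\lfloor y\rfloor+o_{\ell,\nu}$. Stored modes do
not move and contribute no load. The factors $B_4$ and $B_4^*$ contribute
at most $C$. Fix an edge $e$, and let $Z_\pi$ be the contribution to
$\Theta(e)$ of a pair $\pi$ of adjacent channels at scales $\ell$ and
$\ell'$. The two channels may coincide. We claim that
\begin{equation}\label{eq:Z}
 0\le Z_\pi\le C,\qquad \mathbb E Z_\pi\le C\ell^{1-d}.
\end{equation}

Indeed, a wire with $2^k\le1+\abs{y-y'}/\ell<2^{k+1}$ has length at most
$C2^k\ell$. Its shadow can contain $e$ only if $y$ is within $C2^k\ell$ of
$e$, which leaves $C2^{2dk}$ choices of $(y,y')$. By \eqref{eq:decay},
$Z_\pi\le C\sum_k2^{(2d-K\alpha)k}\le C$. In addition, the leg parallel to
$e$ must lie on the line through $e$. Its $d-1$ transverse coordinates
involve different components of the offsets. They are therefore
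independent, and each is uniform on at least $\ell$ residues. This gives
the factor $\ell^{1-d}$ in \eqref{eq:Z}.

There are at most $C\ell^{d-1}$ pairs at each scale, so
$\sum_\pi\mathbb EZ_\pi\le C\log(2+\min(\beta,L))$. Split the pairs into at
most $C$ classes, so that two pairs in one class never share a channel.
Within a class the $Z_\pi$ are independent. By boundedness,
$\mathbb Ee^{sZ_\pi}\le\exp(C_s\mathbb EZ_\pi)$ for each fixed $s>0$.
H\"older's inequality over the classes now gives
\[
 \mathbb E\sum_e\exp(\Theta(e)/\eta)\le dN\bigl(2+\min(\beta,L)\bigr)^C .
\]
Hence some choice of offsets has
$e^{\Theta}\le N^\eta(2+\min(\beta,L))^C$. Apply Lemma~\ref{lem:wire} to
\eqref{eq:factor} with accuracy $\eps/4$, and then Lemma~\ref{lem:reduce}.
We get $D_\eps\le(2+\min(\beta,L))^C(N/\eps)^{3\eta}$. Replacing $\eta$ by
$\eta/3$ proves Theorem~\ref{thm:main}(i).

\section{Compression based on nested dissection}\label{sec:nested}

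In this section $d=2$ and $H$ need not be periodic. The proof of (iii) used
enough poles to make the sum of the wires of $UU_\delta^{-1}$ small. We now
use only enough to make $\norm{UU_\delta^{-1}-1}$ moderately small. The
remainder is then produced by a dilute gas of auxiliary particles. These
move through unitary circuits in which all modes of an edge are present at
the same moment, as in the isometric networks of \cite{ZP}. A truncation is
then an orthogonal projection, which cannot amplify other errors.

\subsection{A dilute circuit for the remainder}

We use a short composite rotation, of the kind studied in \cite{LYC}. Let
$0<\tau\le1/2$, and let $\mathsf c,\mathsf s>0$ satisfy
$\mathsf c^2+\mathsf s^2=1$ and $\mathsf s^2/\mathsf c^2=\tau$. Put
\[
 G=\begin{pmatrix}\mathsf c&-\mathsf s\\ \mathsf s&\mathsf c\end{pmatrix},
 \qquad \Delta(a)=\begin{pmatrix}1&0\\0&a\end{pmatrix},\qquad
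 b=\frac{\tau a-1}{a-\tau}.
\]
If $\abs a=1$, then $\abs b=1$. The matrix
\[
 G\Delta(a)G=\begin{pmatrix}
 \mathsf c^2-\mathsf s^2a&-\mathsf{cs}(1+a)\\
 \mathsf{cs}(1+a)&\mathsf c^2a-\mathsf s^2\end{pmatrix}
\]
has determinant $a$, and $-b$ is the ratio of its first diagonal entry to
its second. Multiplying out, we obtain
\begin{equation}\label{eq:word}
 G\Delta(a)G\,\Delta(b)\,G\Delta(a)G\binom10=\binom v0,\qquad
 v=\frac{1-\tau a}{1-\tau\bar a}.
\end{equation}
Thus a small phase is imprinted on the first component. The second
component stays small throughout and ends exactly at zero.

\begin{lemma}\label{lem:phase}
Let $0<\delta\le\tau/8$. There is a rational function $a$, unimodular on
$\RR$ and of degree $Q\le C\log\kappa\log^2(1/\delta)$, such that the
function $v$ in \eqref{eq:word} satisfies
$\norm{v(H)U_{\tau/8}-U}\le6\delta$.
\end{lemma}

\begin{proof}
If $a=\Cay(S)$ with $S$ real, then $v=\Cay(\tau\varphi(S))$, where
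\[
 \varphi(S)=\frac{-2S}{(1-\tau)+(1+\tau)S^2},\qquad
 \abs{\varphi'}\le4\ \text{ on }\RR .
\]
The equation $\varphi(S)=z$ is solved by
\[
 S(z)=\frac{-(1-\tau)z}{1+\sqrt{1-(1-\tau^2)z^2}} .
\]
This function is analytic and bounded by $1$ in the unit disc. Its Taylor
polynomial $S_k$ of degree $k=\lceil\log_2(1/\delta)\rceil$ is real and has
error at most $\delta$ for $\abs z\le1/2$.

Put $y=(t_\delta-t_{\tau/8})/(1+t_\delta t_{\tau/8})$, so that
$\Cay(t_\delta)=\Cay(y)\Cay(t_{\tau/8})$. On $\sigma(H)$ the numerator of
$y$ is at most $\tau/4$ in modulus. Hence the denominator is at least
$1/2$, and $\abs y\le\tau/2$. Take $a=\Cay(S_k(y/\tau))$, which has the
stated degree. On $\sigma(H)$ we have
$\abs{v-\Cay(y)}\le8\tau\delta\le4\delta$ and
$\abs{\Cay(t_\delta)-u}\le2\delta$. The lemma follows.
\end{proof}

The unitaries $a(H)$ and $b(H)$ have too many poles for
Lemma~\ref{lem:gauss} to be useful. We use their degree only to bound
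ranks. Identify $\Lambda$ with $\{0,\dots,L-1\}^2$, and let $L'<2L$ be the
least power of two with $L'\ge L$. For a dyadic square
$B\subset\{0,\dots,L'-1\}^2$ of side $\ell$, let $\HH_B$ be the span of the
orbitals in $B\cap\Lambda$, and let $1_B$ be the projection onto it.

Removing the couplings between $B$ and its complement changes $H$ by a
matrix of rank at most $C\ell$. Each of $a$ and $b$ is a constant times a
product of at most $Q$ factors $(x-\bar z)/(x-z)$ with $z\notin\RR$. By the
resolvent identity, each factor also changes by rank at most $C\ell$.
Functions of the decoupled Hamiltonian are block diagonal. Therefore, for
$A=a(H)$ and for $A=b(H)$,
\begin{equation}\label{eq:rank}
 \rank\bigl((1-1_B)A1_B\bigr)\le R\ell
 \quad\text{for every dyadic square $B$ of side $\ell$},
\end{equation}
with a positive integer $R\le C(Q+1)$.

\subsection{Factorization into two sweeps}

A \emph{sweep} is a one-particle unitary circuit on a square in $\ZZ^2$
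with one gate at each site. The gate receives the input modes of the site
and the modes on its western and southern edges. It maps them unitarily
onto the output modes of the site and the modes on its eastern and northern
edges. The \emph{width} is the largest number of modes on an edge.

The following construction combines nested dissection \cite{George}, the
meshes of \cite{Reck} and the tree of meshes of \cite{Leighton}. We
translate each level so that all motion is eastward or northward.

\begin{lemma}\label{lem:sweep}
A unitary $A$ on $\HH$ satisfying \eqref{eq:rank} can be written as
$W_2^*W_1$, where $W_1$ and $W_2$ are sweeps on $\{0,\dots,3L'-1\}^2$ of
width at most $CR\log L$. The inputs of both sweeps are the orbitals of
$\HH$ at their own sites, and corresponding outputs are at the same sites.
\end{lemma}

\begin{proof}
Let $K_B=\{\psi\in\HH_B:A\psi\in\HH_B\}$ and $I_B=\HH_B\ominus K_B$. Then
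$\dim I_B\le R\ell$, and $I_B=0$ for the largest square. With $B'$ running
over the four children of $B$, we have $K_{B'}\subset K_B$ and
\[
 \bigoplus_{B'}I_{B'}=I_B\oplus Z_B,\qquad
 Z_B=K_B\ominus\bigoplus_{B'}K_{B'} .
\]
For a single site put $Z_B=K_B$. Then $\HH=\bigoplus_BZ_B$. The
corresponding spaces for $A^*$ are $AK_B$ and $AZ_B$, which have the same
dimensions. Choose an orthonormal basis of each $Z_B$. We construct a sweep
$W_1$ that outputs the coordinates in these bases, at sites that depend
only on the dimensions. The same construction for $A^*$, with the images of
these bases under $A$, gives a sweep $W_2$ with $W_2A=W_1$.

Consider first an $\ell\times\ell$ mesh. Suppose that orthogonal spaces
$E_1,\dots,E_\ell$ enter its rows from the west, numbered from the bottom.
Let $F_1\oplus\dots\oplus F_\ell$ be another orthogonal decomposition of
their sum. Let $N_j$ be the projection of $F_1$ onto
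$E_1\oplus\dots\oplus E_j$, with $N_0=0$. Then
\[
 N_j\subset N_{j-1}\oplus E_j,\qquad
 \dim N_{j-1}\le\dim N_j\le\dim F_1,\qquad N_\ell=F_1 .
\]
The $j$-th gate of the first column sends $N_j$ north and
$(N_{j-1}\oplus E_j)\ominus N_j$ east. The latter space has dimension at
most $\dim E_j$. Repeating this in the other columns delivers $F_k$ at the
top of column $k$. No edge carries more modes than the largest dimension
among the $E_j$ and $F_k$.

We now arrange, by induction on $\ell$, that $I_B$ is delivered on the
diagonal of $B+(2\ell-2,2\ell-2)$, with at most $R$ modes per site. For
$\ell=1$ this is the on-site splitting $\HH_B=I_B\oplus Z_B$. For
$\ell\ge2$, the spaces $I_{B'}$ have been delivered inside
$B+(\ell-2,\ell-2)$, with at most $2R$ modes per row. Send them east into a
mesh on $B+(2\ell-2,\ell-2)$. Let each $F_k$ be spanned by at most $R$
basis vectors of $I_B$ and at most $2R$ basis vectors of $Z_B$. At the top
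of each column, output the vectors of $Z_B$ and send those of $I_B$ north
to the required diagonal.

This step uses only edges leaving the sites of three translates of $B$,
with at most $3R$ modes on each. Squares of the same size are disjoint, so
each level adds at most $9R$ to the width. No path leaves a site and
returns to it, so the operations at each site merge into one gate.
\end{proof}

\subsection{Truncation}

We now prove Theorem~\ref{thm:main}(ii). Let $\tau=e^{-P}$, with $P\ge1$ to
be chosen, and let $\delta=\tau\eps/(48n)$. By Lemma~\ref{lem:phase} and
\eqref{eq:lip},
\begin{equation}\label{eq:split}
 \norm{\Gamma(v(H))\Gamma(U_{\tau/8})-\Gamma(U)}\le\eps/8 .
\end{equation}
The unitary factor $\Gamma(U_{\tau/8})$ has bond dimension at most
$e^{CP\log\kappa}$.

To represent $\Gamma(v(H))$, substitute $H$ into \eqref{eq:word} and second
quantize. The second copy of $\HH$ is auxiliary. It starts in the vacuum
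and is projected onto the vacuum at the end. The four rotations $G$ are
on-site. By Lemma~\ref{lem:sweep}, the three diagonal factors consist of
six sweeps or adjoints of sweeps. These act on the auxiliary modes only,
and their width is at most
\[
 M=C\log L\,\log\kappa\,\bigl(P+\log(N/\eps)\bigr)^2 .
\]
Execute the gates one at a time, in an order compatible with the edges. On
each edge, between the gate that emits its modes and the gate that absorbs
them, insert the projection onto states with fewer than $k$ particles in
these modes. There are at most $CN$ projections. Call the resulting
operator $X'$.

At any moment the untruncated circuit equals $\Gamma(T)$ for a one-particle
isometry $T$ defined on $\HH$. A rotation increases the norm of the
auxiliary component of $T$ by at most $\mathsf s$, and the sweeps preserve
it. During the sweeps this norm is therefore at most $3\sqrt\tau$.

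The norm $\av{\cdot}$ corresponds to a maximally mixed input. With that
input the current state is quasi-free, with one-particle density matrix
$TT^*/2$, whose auxiliary block has norm at most $5\tau$. The probability
that $k$ given auxiliary modes are all occupied is a principal minor of
this block, so it is at most $(5\tau)^k$. Hence the projection $\Pi$
inserted at this moment satisfies
\[
 \av{(1-\Pi)\Gamma(T)}^2\le(5\tau M)^k .
\]
By telescoping, $\Gamma(v(H))-X'$ is a sum of such terms
$(1-\Pi)\Gamma(T)$, each multiplied on the left by the later gates and
projections. These are contractions, so
\begin{equation}\label{eq:trunc}
 \av{X'-\Gamma(v(H))}\le CN(5\tau M)^{k/2}.
\end{equation}

After truncation, each edge of a sweep has dimension at most $(M+1)^k$. Map
the sweeps to the torus by reducing the coordinates modulo $L$. This fixes
the physical sites, and each edge of the torus has at most $36$ preimages.
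So $X'$ is a network operator of bond dimension at most $(M+1)^{Ck}$.

Finally, put $\lambda_0=\log\log(\kappa N/\eps)\ge1$ and choose
\[
 P=C_1\lambda_0+\sqrt{\lambda_0\log(N/\eps)/\log\kappa}.
\]
Then $\log(5M)\le C(\lambda_0+\log C_1)$, which is at most $P/2$ once the
constant $C_1$ is large enough. So $5\tau M\le e^{-P/2}$, and
$k=\lceil C\log(N/\eps)/P\rceil$ makes \eqref{eq:trunc} at most $\eps/8$.
By \eqref{eq:split}, Lemma~\ref{lem:reduce} applies to
$X=X'\Gamma(U_{\tau/8})$. In summary,
\[
 \log D_\eps\le CP\log\kappa+C\lambda_0\Bigl(1+\frac{\log(N/\eps)}P\Bigr)
 \le C\Bigl(\lambda+\sqrt{\lambda\log(N/\eps)}\Bigr).
\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

\subsection{A half-filled band}

The logarithmic violation of the area law \cite{GioevKlich,Wolf} forces the
bond dimension to grow like a power of $L$. We record a simple version that
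is stable under approximation.

\begin{proposition}\label{prop:lower}
Let $m=1$, $L\equiv2\pmod4$ and $\beta=\infty$. Let $H$ have hopping $-1/2$
between neighbors along the first axis and no other entries. Then
$E_g=\sin(\pi/L)$, and in every dimension
\[
 D_{1/2}\ge\tfrac12(L/2)^{1/(4\pi^2)} .
\]
\end{proposition}

\begin{proof}
The eigenvalues of $H$ are $-\cos(2\pi j/L)$, which gives the gap. Let $P$
be the occupied projector and $B=\{0\le x_1<L/2\}$. For two sites on one
chain at odd distance $s$, we have
$\abs{P_{xy}}=1/(L\sin(\pi s/L))\ge1/(\pi s)$. For $s\le L/2$, each chain
has at least $s$ such pairs with $x\in B$ and $y\notin B$. So the
eigenvalues $\nu_j$ of $1_BP1_B$ satisfy
\[
 \Sigma:=\sum_j\nu_j(1-\nu_j)=\sum_{x\in B,\,y\notin B}\abs{P_{xy}}^2
 \ge\frac{L^{d-1}}{2\pi^2}\log\frac L2 .
\]
The largest eigenvalue of the many-electron reduced state on $B$ is
$\prod_j\max(\nu_j,1-\nu_j)\le e^{-\Sigma}$. A PEPS of bond dimension $D$
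has Schmidt rank at most $D^{2L^{d-1}}$ across the boundary of $B$. If it
is within $1/2$ of the ground state, then after normalization its squared
overlap with the ground state is at least $3/4$. Hence
$D^{2L^{d-1}}e^{-\Sigma}\ge3/4$, and the bound follows.
\end{proof}

In this example $\kappa$ is of order $L$. So the worst-case growth in part
(i) is indeed polynomial. For $\kappa$ and $1/\eps$ polynomial in $N$, the
bound on $\log D_\eps$ in part (ii) is optimal in the worst case up to the
factor $\log\log N$.

\subsection{Random potentials}

The pole expansion was tested in \cite{LLYE} on a two-dimensional
tight-binding model with a random potential. Consider more generally
$H=H_0+V$ in $d=2$, with $\norm H\le1$. Here $H_0$ is deterministic and has
finite range, and $V$ is diagonal with independent entries whose densities
are bounded by $\varrho$. Wegner's estimate \cite{Wegner} bounds the
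expected number of eigenvalues in an interval $I$ by $C\varrho N\abs I$. So
$E_g\ge N^{-2}$ with probability at least $1-C\varrho/N$. On this event,
Theorem~\ref{thm:main}(ii) gives a PEPS within $1/N$ of the ground state
with
\[
 D\le N^{C\log\log N}.
\]
The constant in the exponent does not depend on the strength of the
disorder, and no localization of the eigenfunctions is used.

\section{Conclusion}

Each pole of the Fermi-Dirac function costs a bounded number of modes per
bond. The logarithmic pole count of \cite{LLYE} therefore suggests a bond
dimension polynomial in the inverse temperature. At global accuracy $\eps$,
and apart from a factor $(N/\eps)^\eta$, we have proved this for
translation-invariant finite-range Hamiltonians in every dimension. For
arbitrary finite-range Hamiltonians in two dimensions it holds up to a
doubly logarithmic factor in the exponent.

Two questions remain open. The first is whether that factor can be removed.
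It arises because the auxiliary gas must be dilute enough to pass through
all levels of the dissection. The second is whether the factor
$\kappa^{C\log\kappa}$ can be made polynomial for disordered systems in
three or more dimensions, where the meshes of Lemma~\ref{lem:sweep} no
longer fit into the lattice.

\end{document}
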